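# A Short Proof of Strong Convergence of Generalized Projection Algorithms for Maximal Monotone Operators and Relatively Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klin-eam, Suantai and Takahashi showed that, in a uniformly convex and uniformly smooth Banach space, two hybrid versions of Halpern's iteration converge strongly to a point which is both a zero of a maximal monotone operator and a fixed point of a relatively nonexpansive mapping. They assume that such a point exists, that the domain of the operator lies in the closed convex domain of the mapping, that the resolvent parameters are bounded away from zero, and that the coefficients $\alpha_n$ tend to zero. We give one short proof of both theorems. It rests on the observation that a single weak cluster point in the solution set forces the whole sequence to converge strongly. The proof needs only $\liminf_n\alpha_n=0$ in place of $\alpha_n\to0$, and this condition cannot be weakened.

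*Mathematics Subject Classification*: 47H05, 47H10, 47J25.

*Key words and phrases*: Hybrid method, Shrinking projection method, Generalized projection, Relatively nonexpansive mapping, Maximal monotone operator.

## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space with dual $E^*$ and duality mapping $J$. Given a maximal monotone operator $A\subset E\times E^*$ and a self-mapping $T$ of a closed convex set $C\subset E$, we consider the problem of finding $p\in C$ with

$$0\in Ap\quad\text{and}\quad Tp=p.$$

Its solution set is $F=F(T)\cap A^{-1}0$, where $F(T)$ is the fixed point set of $T$. The role of the squared distance is played by

$$\phi(y,x)=\|y\|^2-2\langle y,Jx\rangle+\|x\|^2.$$

The *generalized projection* $\Pi_Dx$ of $x$ onto a set $D$ is the unique minimizer of $\phi(\cdot,x)$ on $D$, when there is one [1]. The mapping $T$ is *relatively nonexpansive* [18] if the following hold:

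- $F(T)\ne\emptyset$, and $\phi(p,Tx)\le\phi(p,x)$ for $p\in F(T)$ and $x\in C$;
- if $z_n\in C$, $z_n\rightharpoonup v$ and $\|z_n-Tz_n\|\to0$, then $v\in F(T)$.

Hybrid methods obtain strong convergence by projecting the initial point onto outer approximations of the solution set. They go back to Haugazeau [10], and were developed in Hilbert spaces in [6, 19, 23] and in Banach spaces in [7, 9, 12, 18]. The shrinking projection method is due to Takahashi, Takeuchi and Kubota [25]. Hybrid forms of Halpern's iteration were introduced by Martinez-Yanes and Xu [17] and by Qin and Su [20].

In 2011, Klin-eam, Suantai and Takahashi [14] combined the scheme of [20] with that of Inoue, Takahashi and Zembayashi [11]. For $x_0,x_n\in C$, $\alpha_n\in[0,1]$ and $r_n>0$, put

$$
\begin{cases}
u_n=J^{-1}\big(\alpha_nJx_0+(1-\alpha_n)JTJ_{r_n}x_n\big),\\
H_n=\{z\in C:\phi(z,u_n)\le\phi(z,x_n)+\alpha_n(\|x_0\|^2+2\langle z,Jx_n-Jx_0\rangle)\},\\
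Q_n=\{z\in C:\langle x_n-z,Jx_0-Jx_n\rangle\ge0\},
\end{cases}\tag{1.1}
$$

where $J_r=(J+rA)^{-1}J$ and the domain $D(A)$ is assumed to lie in $C$. Their main result is as follows.

**Theorem 1.1** (Klin-eam, Suantai and Takahashi [14, Theorems 3.1 and 4.1]). *With $E$, $C$ and $A$ as above, suppose that $D(A)\subset C$, that $T$ is relatively nonexpansive and that $F\neq\emptyset$. Suppose also that $\inf_nr_n>0$ and $\alpha_n\to0$. Then, for every $x_0\in C$, each of the following sequences converges strongly to $\Pi_Fx_0$:*

(a) *$x_{n+1}=\Pi_{H_n\cap Q_n}x_0$ (the normal hybrid method);*

(b) *$x_{n+1}=\Pi_{C_{n+1}}x_0$, where $C_0=C$ and $C_{n+1}=C_n\cap H_n$ (the shrinking projection method).*

In [14] the two parts are proved separately, from six quoted lemmas, the uniform continuity of $J$ and $J^{-1}$ on bounded sets, and the Kadec–Klee property. Aoyama, Kohsaka and Takahashi [3] and Boonchari and Saejung [8] organized arguments of this kind into general theorems on sequences of mappings.

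For methods of type (a), the customary proof shows that *every* weak cluster point is a solution, identifies each of them with the projection of $x_0$, and then passes from weak to strong convergence through convergence of norms. See [6, 14, 18] and, for a recent instance, [16, Theorem 3.1]. For methods of type (b) there are shorter routes, through Mosco convergence (Kimura and Takahashi [13]) or a Cauchy estimate (see Bauschke, Chen and Wang [5]). These rely on the sets being nested, and so they do not apply to (a).

Our aim is a simpler proof which covers (a) and (b) together. The numbers $d_n=\phi(x_n,x_0)$ increase to a limit $d$. If just *one* weak cluster point $v$ lies in $F$, then the inclusion $v\in Q_n$ gives

$$\phi(v,x_n)\le d-d_n\quad\text{for all }n,$$

and this finishes the proof. The estimate is the counterpart, for sets that are not nested, of the Cauchy estimate. We are not aware of an earlier use of it for the normal hybrid method. It removes the identification of all cluster points, the Kadec–Klee argument, and the need to know that $F$ is closed and convex. It also shows that $\alpha_n$ has to be small only along a subsequence. For the shrinking method, coefficient conditions of that kind already appear in [13].

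The other ingredients are known. We credit them where they occur and include their proofs. The proof of Theorem 1.1 quotes only textbook facts about Banach spaces and the existence of $J_r$, which the statement itself presupposes.

## 2. Preliminaries

From now on, $E\neq\{0\}$ is a uniformly convex and uniformly smooth real Banach space. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. We use these textbook facts [24]:

- $E$ is reflexive and $E^*$ is uniformly convex. Thus, in either space, unit vectors with $\|e_n+f_n\|\to2$ satisfy $e_n-f_n\to0$.
- The conditions $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$ define a homogeneous bijection $J:E\to E^*$. It is the Gâteaux derivative of the strictly convex function $\frac12\|\cdot\|^2$.

An operator $A\subset E\times E^*$ is *monotone* if $\langle x-y,x^*-y^*\rangle\ge0$ for all $(x,x^*),(y,y^*)\in A$. It is *maximal monotone* if, in addition, it has no proper monotone extension. In that case $J_r=(J+rA)^{-1}J$ is a single-valued mapping of $E$ into $D(A)$ for each $r>0$ [22]. We need only its defining relation

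$$\frac{Jx-JJ_rx}{r}\in AJ_rx.\tag{2.1}$$

The definition of $\phi$ gives $\phi(y,x)\ge(\|y\|-\|x\|)^2\geq 0$ and, on expanding both sides,

$$\phi(z,x)=\phi(z,y)+\phi(y,x)+2\langle y-z,Jx-Jy\rangle.\tag{2.2}$$

In the first lemma, the implication (i)⇒(ii) is due to Kamimura and Takahashi [12], and the full equivalence is recorded in [2, (2.5)].

**Lemma 2.1.** *For bounded sequences $\{x_n\}$ and $\{y_n\}$ in $E$, the following are equivalent:*

$$\text{(i) }\ \phi(x_n,y_n)\to0;\qquad\text{(ii) }\ x_n-y_n\to0;\qquad\text{(iii) }\ Jx_n-Jy_n\to0.$$

*Proof.* Since $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$, each of (ii) and (iii) implies (i).

Assume (i). Write $x_n=s_ne_n$ and $y_n=t_nf_n$, with $s_n,t_n\ge0$ and unit vectors $e_n,f_n$. Then

$$\phi(x_n,y_n)=(s_n-t_n)^2+2s_nt_n\big(1-\langle e_n,Jf_n\rangle\big),$$

and both terms are nonnegative. It suffices to obtain (ii) and (iii) along a subsequence of any given subsequence. So we may assume that $s_n\to s$, and then $t_n\to s$. The case $s=0$ is trivial. If $s>0$, then

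$$\langle e_n+f_n,Jf_n\rangle=\langle e_n,Je_n+Jf_n\rangle=1+\langle e_n,Jf_n\rangle\to2.$$

Hence $\|e_n+f_n\|\to2$ and $\|Je_n+Jf_n\|\to2$. Uniform convexity gives $e_n-f_n\to0$ and $Je_n-Jf_n\to0$, and (ii) and (iii) follow. ∎

We write $x_n\sim y_n$ when these conditions hold. By (ii), this is an equivalence relation on bounded sequences.

**Lemma 2.2** ([1, 12]). *If $D\subset E$ is nonempty, closed and convex and $x\in E$, then $w=\Pi_Dx$ exists, and $\langle w-z,Jx-Jw\rangle\ge0$ for every $z\in D$.*

*Proof.* The function $\phi(\cdot,x)$ is continuous, strictly convex and coercive, so by reflexivity it has a unique minimizer $w$ on $D$. Its derivative at $w$ is $2(Jw-Jx)$, and this is nonnegative in each direction $z-w$ with $z\in D$. ∎

## 3. Convergence Theorem by the Normal Hybrid Method

We now prove Theorem 1.1(a), under a weaker condition on $\{\alpha_n\}$.

**Theorem 3.1.** *Suppose that $C$ is a closed convex subset of a uniformly convex and uniformly smooth Banach space $E$, that $A\subset E\times E^*$ is maximal monotone with $D(A)\subset C$, that $T:C\to C$ is relatively nonexpansive, and that $F=F(T)\cap A^{-1}0\ne\emptyset$. Let $\{\alpha_n\}\subset[0,1]$ and $\{r_n\}$ satisfy $\liminf_n\alpha_n=0$ and $\inf_nr_n>0$. Then, for every $x_0\in C$, the sequence given by (1.1) and*

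$$x_{n+1}=\Pi_{H_n\cap Q_n}x_0,\qquad n\ge0,$$

*is well defined and converges strongly to $\Pi_Fx_0$.*

*Proof.* Write $y_n=J_{r_n}x_n\in C$ and $d_n=\phi(x_n,x_0)$. By (2.2),

$$Q_n=\{z\in C:\phi(z,x_n)\le\phi(z,x_0)-d_n\}.\tag{3.1}$$

*Step 1: the sequence is well defined.* Let $x_n\in C$ be given and let $p\in F$. Monotonicity and (2.1) give $\langle y_n-p,Jx_n-Jy_n\rangle\ge0$. Hence, by relative nonexpansiveness and (2.2),

$$\phi(p,Ty_n)\le\phi(p,y_n)\le\phi(p,x_n)-\phi(y_n,x_n).\tag{3.2}$$

By the convexity of $\|\cdot\|^2$ on $E^*$ and (3.2),

$$
\begin{aligned}
\phi(p,u_n)&\le\alpha_n\phi(p,x_0)+(1-\alpha_n)\phi(p,x_n)\\
&=\phi(p,x_n)+\alpha_n\big(\|x_0\|^2-\|x_n\|^2+2\langle p,Jx_n-Jx_0\rangle\big).
\end{aligned}
$$

Thus $F\subset H_n$. The sets $H_n$ and $Q_n$ are closed and convex, since each is cut from $C$ by a continuous affine inequality (the terms $\|z\|^2$ cancel). Now $F\subset C=Q_0$. If $F\subset Q_n$, then Lemma 2.2 shows that $x_{n+1}$ exists and that $F\subset H_n\cap Q_n\subset Q_{n+1}$. Therefore

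$$F\subset Q_n\quad\text{and}\quad x_{n+1}\in H_n\cap Q_n\qquad\text{for all }n.\tag{3.3}$$

*Step 2: some weak cluster point lies in $F$.* By (3.1) and (3.3), for every $p\in F$,

$$\phi(p,x_n)\le\phi(p,x_0)-d_n,\qquad\phi(x_{n+1},x_n)\le d_{n+1}-d_n.\tag{3.4}$$

Since $\phi\ge0$, the sequence $\{d_n\}$ is nondecreasing, with limit $d\le\inf_{p\in F}\phi(p,x_0)$. By (3.4) and (3.2), the sequences $\{x_n\}$, $\{y_n\}$ and $\{Ty_n\}$ are bounded, and hence so is $\{u_n\}$.

Choose an infinite set $N$ of indices along which $\alpha_n\to0$ and $x_n$ converges weakly to some $v\in C$. For the rest of this step, $n\to\infty$ within $N$. By Lemma 2.1,

$$x_n\sim x_{n+1}\sim u_n\sim Ty_n.$$

Here the first relation follows from (3.4). The second holds because $x_{n+1}\in H_n$ gives $\phi(x_{n+1},u_n)\le\phi(x_{n+1},x_n)+O(\alpha_n)$. The third holds because $Ju_n-JTy_n=\alpha_n(Jx_0-JTy_n)$.

Fix $p\in F$. Since $x_n\sim Ty_n$, (3.2) yields

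$$\phi(y_n,x_n)\le\phi(p,x_n)-\phi(p,Ty_n)=\|x_n\|^2-\|Ty_n\|^2-2\langle p,Jx_n-JTy_n\rangle\to0.$$

So $y_n\sim x_n\sim Ty_n$. In particular $y_n\rightharpoonup v$ and $y_n-Ty_n\to0$, whence $v\in F(T)$. Also $(Jx_n-Jy_n)/r_n\to0$, so for each $(z,z^*)\in A$,

$$0\le\Big\langle z-y_n,\ z^*-\frac{Jx_n-Jy_n}{r_n}\Big\rangle\to\langle z-v,z^*\rangle.$$

By maximality, $0\in Av$. Thus $v\in F$.

*Step 3: the whole sequence converges.* Weak lower semicontinuity of $\phi(\cdot,x_0)$ gives $\phi(v,x_0)\le d$, so $v$ minimizes $\phi(\cdot,x_0)$ on $F$. Taking $p=v$ in (3.4), we get

$$\phi(v,x_n)\le d-d_n\qquad\text{for all }n\ge0.$$

Hence $x_n\to v$ by Lemma 2.1. The same estimate holds for any minimizer on $F$, so $v$ is the only one. That is, $v=\Pi_Fx_0$. ∎

**Remark 3.2.** Step 1 and the inequalities (3.4) are the usual opening of a hybrid proof, as in [14, 18]. The resolvent inequality in (3.2) can be found in [15]. The passage from $x_n\sim Ty_n$ to $x_n\sim y_n$ is the standard argument for strongly relatively nonexpansive mappings [4, 21]. The main saving comes from Step 3, which is also the reason that Step 2 needs only one subsequence.

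For $\alpha_n\to0$, the next statement is the theorem of Qin and Su [20] in the form given in [14, Corollary 3.3].

**Corollary 3.3.** *Take $E$, $C$, $T$ and $\{\alpha_n\}$ as in Theorem 3.1, and define $\{x_n\}$ as there, with $Tx_n$ in place of $TJ_{r_n}x_n$. Then $x_n\to\Pi_{F(T)}x_0$.*

*Proof.* Apply Theorem 3.1 with $A$ the subdifferential of the indicator function of $C$, which is maximal monotone [24]. Here $D(A)=A^{-1}0=C$, and so $J_rx=x$ for $x\in C$. ∎

## 4. Convergence Theorem by the Shrinking Projection Method

Steps 2 and 3 use the rule defining $x_{n+1}$ only through (3.3). Theorem 1.1(b) therefore needs no further limit argument. Treating different outer approximations through their inclusion in $Q_n$ is in the spirit of Combettes [9]; see also [3].

**Theorem 4.1.** *Take $E$, $C$, $A$, $T$, $F$, $\{\alpha_n\}$ and $\{r_n\}$ as in Theorem 3.1. Then, for every $x_0\in C$, the sequence given by (1.1), $C_0=C$ and*

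$$C_{n+1}=C_n\cap H_n,\qquad x_{n+1}=\Pi_{C_{n+1}}x_0,\qquad n\ge0,$$

*is well defined and converges strongly to $\Pi_Fx_0$.*

*Proof.* Step 1 above shows that, for any $x_n\in C$, the set $H_n$ is closed and convex and contains $F$, and that (3.2) holds. By induction, each $C_n$ is closed and convex and contains $F$, and $x_n=\Pi_{C_n}x_0$ is well defined. Lemma 2.2 gives $C_n\subset Q_n$. Hence (3.3) holds, and Steps 2 and 3 apply unchanged. ∎

Theorems 3.1 and 4.1 together contain Theorem 1.1.

## 5. Applications

In a Hilbert space, $J$ is the identity, $\phi(y,x)=\|y-x\|^2$, and $\Pi_D$ is the metric projection $P_D$. We first recover [14, Theorems 5.4 and 5.5] under the weaker condition on $\{\alpha_n\}$.

**Theorem 5.1.** *Suppose that $C$ is a closed convex subset of a real Hilbert space, that $A$ is maximal monotone with $D(A)\subset C$, that $T:C\to C$ is nonexpansive, and that $F=F(T)\cap A^{-1}0\ne\emptyset$. If $x_0\in C$, $\{\alpha_n\}\subset[0,1]$, $\liminf_n\alpha_n=0$ and $\inf_nr_n>0$, then the sequences of Theorems 3.1 and 4.1 converge strongly to $P_Fx_0$.*

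*Proof.* It suffices to check that $T$ is relatively nonexpansive. The first condition in the definition is clear. Let $z_n\in C$, $z_n\rightharpoonup v$ and $z_n-Tz_n\to0$. Since $\|z_n-Tv\|\le\|z_n-Tz_n\|+\|z_n-v\|$,

$$\|v-Tv\|^2=\lim_n\big(\|z_n-Tv\|^2-\|z_n-v\|^2\big)\le0.$$

So $v\in F(T)$. ∎

Finally, the condition $\liminf_n\alpha_n=0$ cannot be weakened, even on the real line.

**Theorem 5.2.** *Let $\{\alpha_n\}\subset[0,1]$ satisfy $\liminf_n\alpha_n>0$, and take $E=C=\mathbb R$ and $A=0$. Then there are a point $x_0$ and a constant mapping $T$ for which neither of the two sequences converges to a point of $F$.*

*Proof.* Only finitely many $\alpha_n$ vanish, and the others are at least some $b>0$. Put $x_0=b^{-1/2}$, $p=x_0+1$ and $T\equiv p$, so that $F=\{p\}$. Let $D_n$ denote $Q_n$ or $C_n$, according to the method. Then $p\in D_n$, $x_n=P_{D_n}x_0$ and $x_{n+1}=P_{D_n\cap H_n}x_0$.

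Suppose that $x_n\in[x_0,p)$, and note that $u_n\in[x_0,p]$. If $\alpha_n>0$, then

$$(x_n-u_n)^2\le1\le\alpha_n\big(x_0^2+2x_n(x_n-x_0)\big),$$

so $x_n\in H_n$ and $x_{n+1}=x_n$. If $\alpha_n=0$, then $H_n=[m,\infty)$ with $m=(x_n+p)/2\in D_n$, so $x_{n+1}=m\in[x_0,p)$. By induction, $\{x_n\}$ stays in $[x_0,p)$ and is eventually constant. Its limit is therefore not $p$. ∎
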